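# Which reward moves its argmax most often? Records of non-monotone rewards along symmetric Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The running argmax of a reward along a Lévy process moves each time the reward sets a record. We ask which reward makes it move most often before an independent exponential time. The process is symmetric, takes values in $\mathbb R^d$, and is either compound Poisson or observed at Poisson times. The observations then form a random walk killed with probability $1-z$ at each step.

If the steps have a radially non-increasing density, then for every $z$ the distance from the starting point maximises the expected number of records among all Borel rewards. If the steps have any symmetric density with finite variance, the supremum over all rewards is asymptotic to $c_d/\sqrt{1-z}$ as $z\uparrow1$. The constant depends only on the dimension, with $c_1=\pi/2$ and $c_3=\pi^2/4$. We also show that, for a continuous reward and a continuously observed symmetric Lévy process, the record times have Hausdorff dimension at most $1/2$ from almost every starting point.

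## 1 Introduction

Boguslavskaya [1] proposed to treat optimal stopping problems with a non-monotone reward $g$ by replacing the maximum of a Lévy process $X$ with its running *argmaxproc*. This is the position at which $g(x+X)$ has been largest so far. Its value $x+\eta(x)$ at an exponential time $e_q$ defines the random variable on which her $A$-transform is built.

For strictly monotone $g$, the moves of this process are the ladder epochs. For symmetric continuous steps, Sparre Andersen's theorem makes their number distribution-free [5, Ch. XII], [8]. Some particular non-monotone rewards have also been studied: the largest coordinate by Wergen, Majumdar and Schehr [16], and the Euclidean norm by Godrèche and Luck [7]. Once the reward is arbitrary, it is natural to ask how often the argmaxproc can move, and which reward makes it move most. We know of no earlier bound of the correct order that holds for all rewards.

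Let $S$ be a symmetric random walk in $\mathbb R^d$ with $S_0=0$. Let $N$ be independent of $S$, with $\mathbf P(N\ge n)=z^n$ and $0<z<1$. For a Borel function $g:\mathbb R^d\to\mathbb R$, the number of records is
$$R_g(x)=\#\{0\le n\le N:\ g(x+S_n)>g(x+S_k)\text{ for all }0\le k<n\}.$$
Write $R_g=R_g(0)$. The problem is to find
$$R^*(z)=\sup_g\mathbf E R_g \tag{1.1}$$
and a reward attaining it. There are three main results.

1. If the step density is radially non-increasing, then $g(y)=|y|$ attains (1.1) for every $z$. Among positive symmetric densities, this property characterises the radially non-increasing ones (Theorem 3.1).
2. For every symmetric step density with finite variance, $\sqrt{1-z}\,R^*(z)\to c_d$ as $z\uparrow1$ (Theorem 4.1).
3. For every symmetric Lévy process and continuous reward, the age of the current record satisfies a sharp inequality after integration over the starting point. This gives the dimension bound (Theorem 4.2).

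The closest results in method are the rearrangement inequalities for exit times [2, 4] and for the Wiener sausage [12]. They compare sets with balls of the same volume. Applied to the sublevel sets of $g$, the exit-time comparison controls integrals of the *square* of the density of records, which is not enough for (1.1). The proof of the first result therefore goes as follows.

- We identify the squared density of records with the distribution of the argmax of a loop.
- We extend the comparison with a ball to a comparison with a union of annuli.
- We deduce that the squared density is most evenly spread when $g(y)=|y|$.
- We conclude by concavity of the square root.

From [1] we use only the definitions. The last sections compare the results with known cases and solve a two-sided example in closed form.

## 2 Definitions

### 2.1 The observed process

Let $X$ be a symmetric Lévy process, and let $e_q$ be an independent exponential time of rate $q$. Put $z=\lambda/(\lambda+q)$. The killed walk $(S_n)_{n\le N}$ arises in two ways.

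- If $X$ is compound Poisson with rate $\lambda$, it lists the positions of $X$ before $e_q$. Then $R_g(x)-1$ is the number of moves of the running argmaxproc.
- If $X$ is arbitrary, it lists the positions of $X$ at time $0$ and at the points before $e_q$ of an independent Poisson process of rate $\lambda$. Merging the two clocks shows that the steps have the law of $X_{e_{\lambda+q}}$.

In the second case the step density is radially non-increasing whenever every $X_t$, $t>0$, has such a density. Brownian motion and the isotropic stable processes are examples.

Translating $g$ shows that $\mathbf ER_g(x)\le R^*(z)\le 1/(1-z)$ for every $x$.

### 2.2 The record density and the loop measure

Suppose the steps have an even density $p$. The *record density* of $g$ is
$$\ell_g(y)=\sum_{n\ge1}z^n\int_{\{g<g(y)\}^{n-1}}p(y_1)p(y_2-y_1)\cdots p(y-y_{n-1})\,dy_1\cdots dy_{n-1},$$
where the first term is $zp(y)$. The only comparison omitted here is that with $g(0)$. Hence
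$$\mathbf ER_g\le1+\int\ell_g,\quad\text{with equality if }g>g(0)\text{ a.e.}\tag{2.1}$$

A *loop* is a finite sequence $(y_1,\dots,y_k)$ with $k\ge1$. The *loop measure* $\mu$ has density
$$z^{k+1}p(y_1)p(y_2-y_1)\cdots p(y_k-y_{k-1})p(y_k)$$
on loops of length $k$. For a Borel set $D$, let $\Gamma(D)$ be the $\mu$-measure of the loops all of whose points lie in $D$.

We write $|D|$ for Lebesgue measure and $B_v$ for the centred open ball of **volume** $v$. A reward is *tie-free* if all its level sets are null.

## 3 Main results. Solution to the extremal problem

### 3.1 The candidate reward

The candidate is $g(y)=|y|$. Denote its record density by $\ell_*$, and put $\gamma(v)=\Gamma(B_v)$.

Throughout Section 3.2, $p\ge0$ is bounded and radially non-increasing, with $\int p\le1$. We allow mass less than one so that $p$ can be truncated later. The definitions of $\ell_g$ and $\mu$ still apply, $\ell_*$ is radial, and $\mu$ has total mass at most $\|p\|_\infty/(1-z)$.

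### 3.2 Auxiliary lemmas

**Lemma 3.1.** *For every Borel $g$ there is a bounded tie-free $\tilde g$ such that $g(x)<g(y)$ implies $\tilde g(x)<\tilde g(y)$. In particular, $\ell_g\le\ell_{\tilde g}$.*

*Proof.* Let $v_1,v_2,\dots$ be the at most countably many values with $|\{g=v_j\}|>0$. Put
$$\tilde g(y)=\arctan\Big(g(y)+\sum_j2^{-j}\Big[\mathbf 1_{\{g(y)>v_j\}}+\tfrac{|y|}{1+|y|}\mathbf 1_{\{g(y)=v_j\}}\Big]\Big).$$
This preserves strict inequalities. Each level set of $\tilde g$ lies either in a null level set of $g$ or in a sphere. ∎

The next lemma is a form of the classical decomposition of a path at an extremum [10]. For its use together with reversibility, see [11].

**Lemma 3.2.** *If $g$ is tie-free, it has a unique maximum point on $\mu$-almost every loop, and for Borel $F$,*
$$\mu(\text{the maximum point lies in }F)=\int_F\ell_g^2 .$$
*Thus $\int\ell_g^2$ is finite and is the same for all tie-free $g$. Also $\gamma(v)=\int_{B_v}\ell_*^2$.*

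*Proof.* Uniqueness follows from Fubini's theorem. Cut the path $0,y_1,\dots,y_k,0$ at the maximum point $y=y_n$, and reverse the second piece. This gives two paths from $0$ to $y$, of lengths $n$ and $k+1-n$, with intermediate points in $\{g<g(y)\}$. Since $p$ is even, summing over both lengths gives $\ell_g(y)^2$. ∎

Let $H=\{y:\langle y,u\rangle\le t\}$, where $|u|=1$ and $t>0$. For $y\in H$, write $y^+=y$ and let $y^-$ be the reflection of $y$ in $\partial H$. The *polarisation* $D^H$ is obtained from $D$ by replacing $y^-$ with $y^+$ whenever $y^-\in D$ and $y^+\notin D$. It preserves volume and inclusion in a centred ball.

The following facts are standard, cf. [2, 3, 4].

**Lemma 3.3.** *Let $D,D'$ be bounded Borel sets.*

(a) $\Gamma(D)+\Gamma(D')\le\Gamma(D\cap D')+\Gamma(D\cup D')$.

(b) $\Gamma(D)\le\Gamma(D^H)$.

(c) *For fixed $u$, the function $\mathbf 1_{D^H}\in L^1$ is continuous in $t$, and equals $\mathbf 1_D$ for large $t$.*

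(d) *Some sequence of successive polarisations of $D$ converges in $L^1$ to $B_{|D|}$. Moreover, $\Gamma(D)\le\gamma(|D|)$.*

*Proof.* (a) The corresponding inequality between indicators holds for each loop.

(b) For $x,y\in H$ and signs $\epsilon,\epsilon'\in\{\pm1\}$, we can write
$$p(x^\epsilon-y^{\epsilon'})=\alpha+\beta\epsilon\epsilon',\qquad p(y^\epsilon)=\alpha'+\beta'\epsilon,\qquad \mathbf 1_D(y^\epsilon)=a+b\epsilon.$$
Here $\alpha,\beta,\alpha',\beta',a\ge0$, because $p$ is radially non-increasing and $0\in H$. Polarisation replaces $b$ by $|b|$. Write the $k$-th term of $\Gamma(D)$ as an integral over $H^k$ of a sum over signs. That sum is a polynomial in $b(y_1),\dots,b(y_k)$ with non-negative coefficients, so polarisation cannot decrease it.

(c) Let $D^-$ be the reflection of $D$. The indicator of $D^H$ equals $\max(\mathbf 1_D,\mathbf 1_{D^-})$ on $H$ and $\min(\mathbf 1_D,\mathbf 1_{D^-})$ off $H$. Changing $t$ translates $D^-$, and translation is continuous in $L^1$. For large $t$ we have $D\subset H$.

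(d) The first assertion is the approximation theorem of Brock and Solynin [3]; see also [15, Theorem 1]. Bounding the measure of the loops that visit $D\triangle D'$ gives
$$|\Gamma(D)-\Gamma(D')|\le\Big(\frac{\|p\|_\infty}{1-z}\Big)^2|D\triangle D'|.$$
The second assertion now follows from (b). ∎

In the next two lemmas,
$$0\le a_1<b_1<a_2<\dots<a_k<b_k,\qquad m_i=\sum_{j\le i}(b_j-a_j).$$

**Lemma 3.4.** *Let $D\subset B_{b_k}$ satisfy $|B_{b_i}\setminus D|\ge m_i$ for all $i$, with equality for $i=k$. Then*
$$\gamma(b_k)-\Gamma(D)\ge\sum_{i=1}^k\big(\gamma(b_i)-\gamma(a_i)\big).$$

*Proof.* We use induction on $k$. If $k=1$, then $|D|=a_1$ and Lemma 3.3(d) applies.

Let $k>1$. The functional
$$\Delta(D)=\min_{i<k}\big(|B_{b_i}\setminus D|-m_i\big)$$
is continuous in $L^1$, and it is non-negative at the given set. It is negative at the ball $B_{|D|}$, because $m_k-m_i<b_k-b_i$ and hence
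$$|B_{b_i}\setminus B_{|D|}|=(b_i-b_k+m_k)^+<m_i\qquad(i<k).$$

Follow the polarisations of Lemma 3.3(d) up to the first one that makes $\Delta$ negative, and slide its hyperplane away from the origin. By Lemma 3.3(b), (c) and the intermediate value theorem, we obtain a set $D'\subset B_{b_k}$ with
$$|D'|=|D|,\qquad\Gamma(D')\ge\Gamma(D),\qquad\Delta(D')=0.$$

Choose $i<k$ with $|B_{b_i}\setminus D'|=m_i$. The set $D'\cap B_{b_i}$ satisfies the hypothesis for the first $i$ pairs $(a_j,b_j)$. The set $D'\cup B_{b_i}$ satisfies it for the remaining pairs, since for $j>i$
$$|B_{b_j}\setminus(D'\cup B_{b_i})|=|B_{b_j}\setminus D'|-m_i\ge m_j-m_i,$$
with equality for $j=k$. The induction hypothesis and Lemma 3.3(a) give
$$\sum_{j=1}^k\big(\gamma(b_j)-\gamma(a_j)\big)\le\gamma(b_i)-\Gamma(D'\cap B_{b_i})+\gamma(b_k)-\Gamma(D'\cup B_{b_i})\le\gamma(b_k)-\Gamma(D').$$
Since $\Gamma(D')\ge\Gamma(D)$, the lemma follows. ∎

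**Lemma 3.5.** *Let $g$ be bounded and tie-free, and let $J=\bigcup_i(B_{b_i}\setminus B_{a_i})$. There is a Borel set $F$ with*
$$|F|=|J|\quad\text{and}\quad\int_F\ell_g^2\ge\int_J\ell_*^2 .$$

*Proof.* We define indices $i_j$, balls $U_j$ and levels $t_j$ recursively. Start with $i_0=0$, $m_0=0$ and $U_0=\emptyset$. While $i_{j-1}<k$, let $t_j$ be the largest $t$ such that
$$\big|(B_{b_i}\setminus U_{j-1})\cap\{g\ge t\}\big|\ge m_i-m_{i_{j-1}}\quad\text{for all }i>i_{j-1}.\tag{3.1}$$
These inequalities hold for $t\le\inf g$ and fail for $t>\sup g$. Their left sides are continuous in $t$, because $g$ is tie-free. So $t_j$ exists, and at $t=t_j$ there is equality for some index. Call this index $i_j$ and put $U_j=B_{b_{i_j}}$.

Subtracting the equality from the inequalities with $i>i_j$ shows that $t_j$ is admissible at the next stage. Therefore $t_1\le t_2\le\cdots$.

Put $F_j=(U_j\setminus U_{j-1})\cap\{g\ge t_j\}$ and $F=\bigcup_jF_j$. Then $|F|=m_k=|J|$.

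Let $\Omega_j$ be the set of loops that stay in $U_j$ and visit $F_j$. These sets are disjoint. The maximum point $y$ of a loop in $\Omega_j$ lies in $U_l\setminus U_{l-1}$ for some $l\le j$, and $g(y)\ge t_j\ge t_l$. Hence $y\in F$. By Lemma 3.2,
$$\int_F\ell_g^2\ge\sum_j\mu(\Omega_j)=\sum_j\big(\gamma(b_{i_j})-\Gamma(U_j\setminus F_j)\big).$$
By (3.1), Lemma 3.4 applies to $U_j\setminus F_j$ with the pairs indexed by $i_{j-1}<i\le i_j$. So the last sum is at least $\sum_i(\gamma(b_i)-\gamma(a_i))=\int_J\ell_*^2$. ∎

### 3.3 The main theorem

**Theorem 3.1.** *Suppose the steps have an even density $p$.*

(a) *If $p$ is radially non-increasing, then for every $z\in(0,1)$, every $x$ and every Borel reward $g$,*
$$\mathbf ER_g(x)\le\mathbf ER_{|\cdot|}.$$
*Thus $R^*(z)=1+\int\ell_*$, and the distance from the starting point is an optimal reward.*

(b) *Conversely, suppose $p>0$ a.e. and $|\cdot|$ attains (1.1) along a sequence $z\downarrow0$. Then $p$ agrees a.e. with a radially non-increasing function.*

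*Proof.* (a) We may take $x=0$. By (2.1) and Lemma 3.1, it suffices to prove $\int\ell_g\le\int\ell_*$ for bounded tie-free $g$.

First let $p$ be as in Section 3.2, and fix $c>0$. With $J$ and $F$ as in Lemma 3.5,
$$\int(\ell_g^2-c)^+\ge\int_F(\ell_g^2-c)\ge\int_J(\ell_*^2-c).$$
The set $\{\ell_*^2>c\}$ is radial and has finite measure, so it can be approximated in measure by such sets $J$. Hence $\int(\ell_g^2-c)^+\ge\int(\ell_*^2-c)^+$. Subtracting this from $\int\ell_g^2=\int\ell_*^2<\infty$ gives
$$\int\min(\ell_g^2,c)\le\int\min(\ell_*^2,c).$$
Now integrate in $c$, using
$$\ell=\frac14\int_0^\infty\min(\ell^2,c)\,c^{-3/2}\,dc\qquad(\ell\ge0).$$
This proves $\int\ell_g\le\int\ell_*$. For unbounded $p$, apply the result to $\min(p,K)$ and use monotone convergence as $K\to\infty$.

(b) Let $g$ be tie-free with $g>g(0)$ a.e. Then $\mathbf ER_g=1+z+z^2I(g)+O(z^3)$, where
$$I(g)=\iint_{g(x)<g(y)}p(x)p(y-x)\,dx\,dy\le\frac12\iint\max\big(p(x),p(y)\big)\,p(y-x)\,dx\,dy.$$
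Equality holds exactly when $p(x)\ge p(y)$ for almost every pair with $g(x)<g(y)$. It is attained by applying Lemma 3.1 to $-p$ and then lowering the value at the origin.

Optimality of $|\cdot|$ therefore forces $p(x)\ge p(y)$ for almost every pair with $|x|<|y|$. Put $\alpha(r)=\operatorname{ess\,inf}_{|x|<r}p(x)$, which is non-increasing. For almost every $y$ we have $\alpha(r')\le p(y)\le\alpha(r)$ for all positive rationals $r<|y|<r'$. Hence $p(y)=\alpha(|y|)$ a.e. ∎

**Remark.** Part (a) has a much shorter proof if $1/\ell_*$ is co-monotone with $|y|$. Lemma 3.2 then gives $\int\ell_g^2/\ell_*\le\int\ell_*$, and the Cauchy–Schwarz inequality finishes the argument. This parallels Fujishige's criterion for a lexicographically optimal base [6]. Co-monotonicity can fail (Section 6.2), which is why Lemmas 3.4 and 3.5 are needed. It does hold in the Brownian limit, and this suggests the weight used in Section 4.2.

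## 4 Properties of the running argmax

### 4.1 The averaging property

In this subsection $S$ is any symmetric walk, possibly without a density. We break ties with independent uniform marks $V_0,V_1,\dots$ on $[0,1]$, ordering the pairs $(g(x+S_n),V_n)$ lexicographically. Every record of $g$ is a record of the marked sequence. Let $\sigma\le N$ be the index of the largest pair.

For a bounded function $\phi\ge0$ in $L^2(\mathbb R^d)$, put
$$L_z(y,v)=\sum_{n\ge0}z^n\,\mathbf E\big[\phi(y+S_n);\ (g(y+S_k),V_k)<(g(y),v)\text{ for }1\le k\le n\big].$$

**Lemma 4.1.** *Integrated against $\phi(x)\,dx$, the expected number of records located in a Borel set $C$ is at most $\int_C\int_0^1L_z\,dv\,dy$. For Borel $w\ge0$ and $0<\theta\le1$,*
$$\int\phi(x)\,\mathbf E\big[\theta^{N-\sigma}w(x+S_\sigma)\phi(x+S_N)\big]dx=(1-z)\iint w(y)L_zL_{z\theta}\,dv\,dy.\tag{4.1}$$
*In particular,*
$$\|L_z\|_2\le\frac{\|\phi\|_2}{\sqrt{1-z}}.\tag{4.2}$$

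*Proof.* Under $dx\otimes\mathbf P$, the path $(x+S_k)_{k\le n}$ is invariant under reversal. So the coefficient of $z^n$ in $L_z$ is the density of $(x+S_n,V_n)$ under $\phi(x)dx\otimes\mathbf P$, on the event that $n$ is a marked record. This proves the first assertion.

For (4.1), apply the Markov property at time $n$ on the event $\{\sigma=n,\ N=n+n'\}$, and sum over $n,n'\ge0$. When $w=1$ and $\theta=1$, the left side of (4.1) is at most $\|\phi\|_2^2$, which gives (4.2). ∎

**Proposition 4.1.** *For every symmetric walk and every Borel reward,*
$$\limsup_{v\to\infty}\frac1v\int_{B_v}\mathbf ER_g(x)\,dx\le\frac1{\sqrt{1-z}}.$$

*Proof.* Take $\phi=\mathbf 1_{B_v}$. By Lemma 4.1 and Cauchy–Schwarz, the records in $B_v$ contribute at most $v/\sqrt{1-z}$ to the integral. The others contribute at most $\sum_nz^n\int_{B_v}\mathbf P(x+S_n\notin B_v)\,dx=o(v)$. ∎

### 4.2 The universality property

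Let $\Lambda_d(r)$ be the average of $e^{ru_1}$ over the unit vectors $u\in\mathbb R^d$, and put
$$c_d=\int_0^\infty\frac{dr}{\Lambda_d(r)}.$$
For $d=1,2,3$, the function $\Lambda_d(r)$ is $\cosh r$, $I_0(r)$ and $\sinh(r)/r$. Thus $c_1=\pi/2$, $c_2\approx2.08$ and $c_3=\pi^2/4$.

**Theorem 4.1.** *If the steps have an even density and a finite second moment, then*
$$\lim_{z\uparrow1}\sqrt{1-z}\;R^*(z)=c_d.$$

Besides Donsker's theorem, the proof uses two classical facts.

- For steps with a density and a finite second moment, the central limit theorem holds in total variation ([13]; [9] for $\mathbb R^d$).
- A real symmetric walk with continuous steps of variance one has mean ladder height $1/\sqrt2$ ([14]; [5, XVIII.5]).

*Proof.* An invertible linear map does not change $R^*$, so we assume the covariance is the identity. Write $s=\sqrt{1-z}$ and $\rho(s)=sR^*(1-s^2)$. Note that $\rho(s)\le1/s$.

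*Step 1. A Brownian estimate.* Let $W$ be standard Brownian motion and $T_r=\inf\{t:|W_t|\ge r\}$. Put $h(r)=\Lambda_d(\sqrt2r)$, so that $\mathbf P_0(T_r\le e_1)=1/h(r)$. Let $G(|y|)$ be the density of $W_{e_1}$ under $\mathbf P_0$. Let $A_d$ be the area of the unit sphere, with $A_1=2$.

Both $G$ and $h$ are radial solutions of $\frac12\Delta f=f$ away from the origin, and $G$ is the fundamental solution. Their Wronskian satisfies $A_dr^{d-1}(Gh'-G'h)=2$. Hence
$$\frac{G(r)}{h(r)}=\int_r^\infty\frac{2\,dt}{A_dt^{d-1}h(t)^2}.$$
Define the increasing function $w_0(r)=A_dr^{d-1}h(r)/\sqrt2$, and give the measure $dw_0$ an atom $w_0(0)$ at zero. Polar coordinates and Tonelli's theorem give
$$\int_{\mathbb R^d}\frac{dy}{w_0(|y|)}=c_d=\int_{[0,\infty)}\frac Gh\,dw_0.\tag{4.3}$$

Fix $\varepsilon\in(0,1)$ and $K>0$. Let $\phi$ be the density of $W_\varepsilon$, and put $w(y)=w_0(\min(|y|,K))$. A subscript $\phi$ means that the starting point has density $\phi$. The Markov property at time $\varepsilon$ gives
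$$\mathbf P_\phi(T_r\le e_1)\le\frac{e^\varepsilon}{h(r)},\qquad\mathbf E_y\phi(W_{e_1})\le e^\varepsilon G(|y|).\tag{4.4}$$
Since $G$ is decreasing, the strong Markov property at $T_r$ together with (4.3) and (4.4) yields
$$\mathbf E_\phi\Big[\max_{t\le e_1}w(W_t)\,\phi(W_{e_1})\Big]=\int_{[0,K]}\mathbf E_\phi\big[\phi(W_{e_1});\,T_r\le e_1\big]\,dw_0(r)\le e^{2\varepsilon}c_d.\tag{4.5}$$

*Step 2. The upper bound.* Since $g$ is arbitrary, we may count records along the walk $sS$. All $o(1)$ terms below refer to $s\to0$ and are uniform in $g$.

Put $n_0=\lfloor\varepsilon/s^2\rfloor$ and $z_1=1-s^2/\varepsilon$. For small $s$, the expected number of records before time $n_0$ is at most
$$z_1^{-n_0}R^*(z_1)\le3\sqrt\varepsilon\,\rho(s/\sqrt\varepsilon)/s.$$

Every later record is a record of the walk restarted at $n_0$. From any starting point the expected number of these is at most $\rho(s)/s$. By convergence in total variation, replacing the law of $sS_{n_0}$ by $\phi$ therefore costs $o(1)\rho(s)/s$.

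So let $Y$ be the walk with the steps of $sS$ and initial density $\phi$. Its records in $\{|y|\ge K\}$ occur at or after its first visit to that set. By the strong Markov property, Donsker's theorem and (4.4), their expected number is at most $3\rho(s)/(s\,h(K))$ for small $s$.

For the records in $\{|y|<K\}$, apply Lemma 4.1 to $Y$ and use $2sL_z\le1/w+s^2wL_z^2$. By (4.1) and (4.3),
$$s\int_{|y|<K}\int_0^1L_z\,dv\,dy\le\frac{c_d}2+\frac12\,\mathbf E\Big[\max_{n\le N}w(Y_n)\,\phi(Y_N)\Big].$$
The right side does not involve $g$. The functions $w$ and $\phi$ are bounded and continuous, and $s^2N\to e_1$ in law. By Donsker's theorem and (4.5), the right side is at most $e^{2\varepsilon}c_d+o(1)$.

Adding these estimates and taking the supremum over $g$, we obtain
$$\rho(s)\le3\sqrt\varepsilon\,\rho(s/\sqrt\varepsilon)+\Big(\frac3{h(K)}+o(1)\Big)\rho(s)+e^{2\varepsilon}c_d+o(1).\tag{4.6}$$

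First choose $\varepsilon$ and $K$ with $3\sqrt\varepsilon+3/h(K)<1/2$. The finite quantity $\bar\rho(s)=\sup_{s\le t<1}\rho(t)$ then satisfies $\bar\rho(s)\le\frac12\bar\rho(s)+C$, with $C$ independent of $s$. So $\rho$ is bounded. Now take the upper limit in (4.6), and let $\varepsilon\to0$ and $K\to\infty$. This gives $\limsup_{s\to0}\rho(s)\le c_d$.

*Step 3. The lower bound.* Choose finitely many distinct unit vectors $u_i$ such that
$$g(y):=\max_i\langle u_i,y\rangle\ge(1-\varepsilon)|y|\quad\text{for all }y.$$
Let $\nu_i(a)$ count the ascending ladder points of the unkilled walk $\langle u_i,S\rangle$ with height at most $a$. By the law of large numbers, $s\nu_i(a/s)\to\sqrt2a$ locally uniformly in $a$.

Fix a sequence $s\to0$. By Skorokhod's representation we may assume that, almost surely, this convergence holds, $s^2N\to e_1$, and $sS_{\lfloor t/s^2\rfloor}\to W_t$ locally uniformly. Put $M_i(t)=\max_{r\le t}\langle u_i,W_r\rangle$ and $M=\max_iM_i$.

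For fixed $a>0$, Brownian motion almost surely leaves the polytope $\{g<a\}$ through exactly one face, because affine subspaces of codimension two are polar. It also crosses that face immediately. By Fubini's theorem, almost surely, for almost every $a\in(0,M(e_1))$ there are $i$ and $t<e_1$ with
$$\max_{j\ne i}M_j(t)<a<M_i(t).$$

Take an open interval $I\ni a$ whose closure lies strictly between these two bounds. For small $s$, every ladder point of $\langle u_i,S\rangle$ with height in $I/s$ occurs before $N$, and it is a record of $g(S)$ with the same height. So for each interval $I'\subset I$, there are at least $(\sqrt2|I'|+o(1))/s$ records with height in $I'/s$.

Finitely many disjoint intervals $I'$ of this kind cover all of $(0,M(e_1))$ except a set of arbitrarily small measure. Hence $\liminf sR_g\ge\sqrt2M(e_1)$ almost surely. By Fatou's lemma,
$$\liminf_{s\to0}\rho(s)\ge(1-\varepsilon)\sqrt2\int_0^\infty\frac{dr}{h(r)}=(1-\varepsilon)c_d.$$
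Letting $\varepsilon\to0$ completes the proof. ∎

### 4.3 The arcsine property

We now observe $X$ continuously. For continuous $g$, put
$$\bar g_t=\sup_{r\le t}g(x+X_r),\qquad\varsigma_t=\inf\{r\le t:\bar g_r=\bar g_t\},\qquad\mathcal T(x)=\{t\ge0:\varsigma_t=t\}.$$
Thus $\varsigma_t$ is the argmax time of [1], written so as to allow a supremum that is not attained. The set $\mathcal T(x)$ is the set of record times.

**Theorem 4.2.** *Let $X$ be a symmetric Lévy process in $\mathbb R^d$ and let $g$ be continuous.*

(a) *For $q,\beta>0$ and every bounded continuous $\phi\ge0$ in $L^2$,*
$$\int\phi(x)\,\mathbf E\big[e^{-\beta(e_q-\varsigma_{e_q})}\phi(x+X_{e_q})\big]dx\le\sqrt{\frac q{q+\beta}}\;\|\phi\|_2^2 .$$

(b) *For almost every $x$, almost surely, every bounded part of $\mathcal T(x)$ has finite $\frac12$-dimensional Hausdorff measure.*

(c) *If $X_t$ has a density for every $t>0$, then for every $x$, almost surely, $\dim_H\mathcal T(x)\le\frac12$.*

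*Proof.* (a) Apply Lemma 4.1 with $S_n=X_{n\delta}$, $N=\lfloor e_q/\delta\rfloor$, $z=e^{-q\delta}$, $\theta=e^{-\beta\delta}$ and $w=1$. By Cauchy–Schwarz and (4.2), the left side of (4.1) is at most
$$\sqrt{\frac{1-z}{1-z\theta}}\;\|\phi\|_2^2.$$
Let $\delta=2^{-k}\to0$. The path is right-continuous, and it is almost surely continuous at $e_q$. So $S_N\to X_{e_q}$, and the discrete maxima tend to $\bar g_{e_q}$. The latter implies $\liminf\delta\sigma\ge\varsigma_{e_q}$. Fatou's lemma now gives (a).

(b) Take $\phi>0$ and put
$$Z_\delta(x)=\delta^{-1/2}\int_0^\infty e^{-t}\phi(x+X_t)\mathbf 1_{\{t-\varsigma_t\le\delta\}}\,dt.$$
By (a) with $q=1$ and $\beta=1/\delta$, the integral $\int\phi(x)\,\mathbf EZ_\delta(x)\,dx$ is bounded in $\delta$. By Fatou's lemma, $\liminf_kZ_{2^{-k}}(x)<\infty$ almost surely for almost every $x$.

Suppose that $n_\delta$ of the intervals $[j\delta,(j+1)\delta)$ meet $\mathcal T(x)\cap[0,T]$. Then the set $(\mathcal T(x)\cap[0,T])+[0,\delta]$ has measure at least $\delta n_\delta/2$, and $t-\varsigma_t\le\delta$ on it. The weight $e^{-t}\phi(x+X_t)$ is bounded away from zero on $[0,T+1]$. Hence $\liminf_{\delta\to0}\sqrt\delta\,n_\delta<\infty$, which proves (b).

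(c) A record time after $\varepsilon$ is also a record time of the process restarted at $\varepsilon$. The starting point of that process has a density. Apply (b) and let $\varepsilon\downarrow0$ along a sequence. ∎

## 5 Known examples

### 5.1 Monotone rewards

Let $g$ be a strictly monotone function of a non-zero linear form, and let the steps have an even density. Sparre Andersen's theorem gives $\mathbf ER_g(x)=1/\sqrt{1-z}$ for every $x$. So Proposition 4.1 is sharp. Under the hypotheses of Theorem 4.1, the limiting gain from fitting the reward to a known starting point is exactly the factor $c_d$.

For Brownian motion and a linear reward, the arcsine law shows that $e_q-\varsigma_{e_q}$ has Laplace transform $\sqrt{q/(q+\beta)}$. Letting $\phi$ spread out shows that the constant in Theorem 4.2(a) cannot be lowered. In this example the record times have dimension exactly $1/2$.

### 5.2 Radial records

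Godrèche and Luck [7] found that isotropic planar walks set about $2.35\sqrt n$ radial records in $n$ steps. This agrees with $c_2/\Gamma(3/2)\approx2.35$, where Euler's $\Gamma(3/2)$ converts a geometric horizon into a fixed one. Theorem 4.1 adds that, for a geometric horizon and a symmetric density with finite variance, no reward has a larger amplitude. This remains true if the reward is allowed to depend on $z$.

## 6 New examples

### 6.1 A two-sided problem in closed form

Let $X$ be Brownian motion on the line observed at rate $\lambda$, or a compound Poisson process of rate $\lambda$ with symmetric exponential jumps. In both cases we may rescale space so that $p(y)=\frac12e^{-|y|}$.

Let $\tau_r$ be the first $n$ with $|S_n|\ge r$. Since $p(y)=\int_y^\infty p$ for $y>0$, the definition of $\ell_*$ gives $2\ell_*(r)=\mathbf Ez^{\tau_r}$.

With $s=\sqrt{1-z}$, the sequence $z^n\cosh(sS_n)$ is a martingale. The overshoot $|S_{\tau_r}|-r$ is a standard exponential variable independent of $\tau_r$. Optional stopping gives
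$$2\ell_*(r)=\frac z{\cosh sr+s\sinh sr},\qquad\int\ell_*=\frac{\sqrt z}{s}\arccos s.$$
By Theorem 3.1,
$$\max_g\mathbf ER_g(x)=1+\sqrt{\frac\lambda q}\,\arctan\sqrt{\frac\lambda q}.$$
This bounds, for instance, the expected number of records of the reward $e^{ay}+e^{-by}-2$ from [1], for all parameters and starting points. A strictly monotone reward gives $\sqrt{1+\lambda/q}$.

### 6.2 Co-monotonicity can fail

For steps uniform on $[-1,1]$ and $|y|<1/2$,
$$\ell_*(y)=\sum_{n\ge1}\Big(\frac z2\Big)^n(2|y|)^{n-1}=\frac{z}{2(1-z|y|)}.$$
This increases with $|y|$. The shortcut described after Theorem 3.1 is therefore unavailable, although the theorem applies.

### 6.3 Theorem 4.1 can fail without a density

Let $\beta_1,\beta_2,\dots\in(0,1)$ be rationally independent, and let $0<\alpha<1$. Choose an index $j$ with probability $\pi_j$ proportional to $j^{-1-\alpha}$, and take the step $\pm\beta_j$ with a fair sign. These steps are symmetric and bounded.

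Put $g(\sum_jk_j\beta_j)=\sum_j|k_j|$ on finite integer combinations, and $g=0$ elsewhere. Each step changes $g$ by one, so $R_g\ge g(S_N)$. Also $g(S_n)$ is at least the number of indices chosen exactly once in $n$ steps. That number has mean $\sum_jn\pi_j(1-\pi_j)^{n-1}$, which is of order $n^{1/(1+\alpha)}$. Hence $R^*(z)$ grows at least like $(1-z)^{-1/(1+\alpha)}$, which is faster than $(1-z)^{-1/2}$.

## 7 Conclusion and further development

For radially non-increasing step densities and an exponential horizon, the running argmax moves most often on average when the reward is the distance from the starting point. For all symmetric densities with finite variance, the extremal count is asymptotically distribution-free.

Three questions are not settled here.

- We have not classified the maximisers in Theorem 3.1.
- We do not know whether $|y|$ is optimal for a fixed number $n$ of steps. Under the hypotheses of Theorem 4.1, taking $z=1-1/n$ bounds the expected number of records by $(e\,c_d+o(1))\sqrt n$ for all rewards.
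- We do not know whether the order $(1-z)^{-1/2}$ persists for centred non-symmetric densities with finite variance. In that case the square in Lemma 3.2 becomes a product of two different factors.
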